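\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\qedsymbol}{$\blacksquare$}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\mT}{^{\mathrm T}}
\newcommand{\An}{A_{\mathrm n}}
\newcommand{\un}{u_{\mathrm n}}
\newcommand{\uf}{u_{\mathrm f}}
\newcommand{\ua}{u_{\mathrm a}}
\newcommand{\ug}{u_{\mathrm g}}
\newcommand{\ea}{e_{\mathrm a}}
\newcommand{\ya}{y_{\mathrm a}}
\newcommand{\Wa}{\hat W_{\mathrm a}}
\newcommand{\V}{\mathcal V}
\newcommand{\dd}{\mathrm d}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\lmin}{\underline{\lambda}}

\title{\bfseries Limits of Symbiotic Control: Fast Learning of the Control
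Effectiveness Can Switch Off the Fixed-Gain Signal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symbiotic control couples a fixed-gain signal with adaptive learning, so that
raising one gain $\alpha$ brings an uncertain system close to its nominal
behavior. To avoid assuming uncertainty bounds, it learns the control
effectiveness at a rate $\gamma$. We show that this estimator limits the
achievable performance. Consider any single-input system with parametric
uncertainty of size at most $M$, no leakage, and zero initial estimates. For
large $\alpha$, the worst-case peak error over bases with a unity bias is
$O(1/\alpha)$ when $\gamma M^2/\alpha^3$ is below one constant, and is bounded
away from zero when this ratio is above another. For first-order systems the
two constants coincide, and we compute them. When $\gamma/\alpha^4\to\infty$,
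the fixed-gain signal vanishes and the closed-loop system converges to that of
adaptive learning alone. This holds for any number of inputs, any leakage, and
parametric or nonparametric uncertainty, on bounded intervals on which the
reference is Lipschitz and a transversality condition holds. Under a further
stability condition with leakage, it holds for all time. Finally, in the
parametric case, using only the positive part of the diagonal of the estimate
gives an $O(1/\alpha)$ bound that is uniform in $\gamma\ge1$ and requires no
uncertainty bounds.
\end{abstract}

\section{Introduction}

Fixed-gain controllers respond predictably, but they must be tuned against a
bound on the uncertainty. Adaptive controllers can do without such a bound, but
their transients are hard to foresee. The symbiotic control framework of
Yucelen, Sarsilmaz, and Yildirim \cite{ysy} is meant to keep the advantage of
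each. Its trajectories are bounded for all positive gains
\cite[Theorems 2 and 3]{ysy}, and they approach the nominal ones as the
fixed-gain parameter $\alpha$ grows \cite[Theorem 1]{ysy}. On this basis, the
authors of \cite{ysy} argue that good behavior is attainable even with poorly
chosen learning parameters.

The limit in \cite[Theorem 1]{ysy} has no rate, and it holds the uncertainty and
the learning parameters fixed. We ask how far it can be made uniform in these
quantities. The obstruction is the device that frees the framework from
uncertainty bounds: an estimate $\hat\Lambda$ of the control effectiveness,
learned at a rate $\gamma$ and fed into the fixed-gain signal.

\subsection{Contribution and Relevant Literature}

All results below are for zero initial estimates, as suggested in \cite{ysy},
and for $\alpha,\gamma\ge1$.
\begin{enumerate}
\item[i)] For parametric uncertainty of size $M$ without leakage, the peak error
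is $O(1/\alpha)$ as long as $\gamma M^2/\alpha^3$ is small
(Theorem~\ref{th:upper}).
\item[ii)] This restriction is necessary for every single-input system. Once
$\gamma M^2/\alpha^3$ exceeds a constant, an affine uncertainty keeps the peak
error bounded away from zero however large $\alpha$ is. Fixed-gain control alone
rejects the same uncertainty to within $O(1/\alpha)$. For first-order systems
and bases with a unity bias, we locate exactly the jump of the worst-case error
from order $1/\alpha$ to order one (Theorem~\ref{th:threshold}).
\item[iii)] In the parametric case, a sign constraint on the estimate removes
the restriction, for any number of inputs (Theorem~\ref{th:repair}).
\item[iv)] For the original architecture with large $\gamma/\alpha^4$, the
closed-loop system is within $O(\alpha^2/\sqrt\gamma)$ of adaptive learning
alone. This allows nonparametric uncertainty and leakage, and requires the
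regularity and transversality conditions of Assumption~\ref{as}
(Theorem~\ref{th:off}). In a first-order example with any fixed $\alpha$ and
$\gamma$, a large constant disturbance $d$ therefore leaves a permanent error of
about $3d/4$. Fixed-gain control alone would remove this error completely.
\end{enumerate}

The closest earlier work is \cite{ysy}, whose energy function we reuse, and its
predecessor \cite{gym}, which assumes some knowledge of uncertainty bounds. The
authors of \cite{yyh} advise keeping the learning parameters small relative to
$\alpha$. They do not quantify this advice, and their analysis concerns a linear
setting without $\hat\Lambda$. We know of no earlier lower bound that concerns
this estimator.

Other limits of adaptation have different causes. The bursts in
\cite{anderson,tsakalis} arise from perturbations acting under insufficient
excitation, whereas the example behind ii) is noise-free and exactly
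parameterized. The authors of \cite{ro} obtain sharp orders in the adaptation
gain for a projection-based controller, whose residual error still vanishes as
that gain grows. The authors of \cite{op} relate $\mathcal L_1$ adaptive control
to a fixed linear controller, and iv) is a degeneration in the opposite
direction.

Our proofs use standard boundary layer arguments \cite{khalil}. The proof of iii)
is a continuous-time analogue of the boundedness theorem for successive
projections \cite{adw,meshulam}. The treatment of zero crossings in iv) follows
the idea used for level crossings in the adiabatic theorem \cite{bf}.

\subsection{Content and Notation}

Section~\ref{sec:prelim} recalls the architecture. Section~\ref{sec:par} treats
parametric uncertainty, and Section~\ref{sec:nonpar} allows nonparametric
uncertainty and leakage. Section~\ref{sec:ex} works out two examples, and
Section~\ref{sec:con} concludes.

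We write $|\cdot|$ for the Euclidean norm and the induced matrix norm,
$\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_2$ and
$\|\cdot\|_\infty$ for the $\mathcal L_2$ and $\mathcal L_\infty$ norms of a
signal. The smallest eigenvalue of a symmetric matrix is $\lmin(\cdot)$. The
letters $c$ and $C$ denote positive constants that may change from line to line
and never depend on $\alpha$, $\gamma$, or time.

\section{Problem Formulation and Preliminaries}\label{sec:prelim}

As in \cite{ysy}, the uncertain system and its nominal model are
\begin{align}
\dot x&=Ax+B\Lambda\bigl(u+\delta(x)\bigr), & x(0)&=x_0,\\
\dot x_{\mathrm n}&=\An x_{\mathrm n}+BK_2r, & x_{\mathrm n}(0)&=x_0 .
\end{align}
Here $B\in\mathbb R^{n\times m}$ has full column rank, $\An\triangleq A-BK_1$ is
Hurwitz, and $r$ is bounded and uniformly continuous. The matrix
$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_m)>0$ and the locally Lipschitz
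function $\delta$ are unknown. The control is $u=\un+\uf+\ua$ with
$\un=-K_1x+K_2r$. Our problem is to determine how the error
$e\triangleq x-x_{\mathrm n}$ depends jointly on the gains $\alpha$ and $\gamma$
introduced next.

\subsection{Preliminaries on Symbiotic Control}

Let $P>0$ solve $\An\mT P+P\An+R=0$ for a given $R>0$. Let $\kappa$ be a $C^2$
function on $[0,\infty)$ with $\kappa'>0$, $\kappa(s)=\rho s$ near zero, and
$\kappa(s)=s$ for large $s$. This covers the identity and the composite function
of \cite{ysy} with $\rho>0$. Define $\bar\kappa\triangleq\max\kappa'$ and
\[
y\triangleq B\mT Pe,\qquad q\triangleq\kappa'(e\mT Pe)\,y,\qquad
\sigma\triangleq[\sigma_\delta\mT(x),\,\un\mT]\mT ,
\]
where the basis $\sigma_\delta$ is locally Lipschitz. The symbiotic controller
is\footnote{In \cite{ysy}, $\ug$ is printed with $\hat\Lambda$ in place of
$\hat\Lambda\mT$. The two agree when $m=1$. When $m>1$, the transpose is needed
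for the cancellation in the proof of \cite[Theorem 2]{ysy}.}
\begin{align}
\uf&=-\alpha(B\mT B)^{-1}B\mT\Bigl(x-x_0-\int_0^t(\An x+BK_2r)\,\dd s\Bigr)
+\int_0^t\ug\,\dd s,\label{uf}\\
\ug&=-\beta_1\beta_2^{-1}\hat\Lambda\mT q,\qquad
\ua=-\hat W\mT\sigma,\label{ug}\\
\dot{\hat W}&=\sigma(\beta_1q-\beta_2\alpha\uf)\mT-\beta_3\hat W,
\qquad\hat W(0)=0,\label{W}\\
\dot{\hat\Lambda}&=\gamma q\uf\mT-\gamma_2\hat\Lambda,
\qquad\hat\Lambda(0)=0.\label{L}
\end{align}
The learning parameters $\beta_1,\beta_2>0$ and the leakage parameters
$\beta_3,\gamma_2\ge0$ are fixed throughout, while $\alpha,\gamma\ge1$ vary. The
total and residual uncertainties are
\[
\pi\triangleq\delta(x)+(I-\Lambda^{-1})\un,\qquad
\phi\triangleq\pi-\hat W\mT\sigma .
\]

\begin{lemma}\label{le:z}
Let $\theta\triangleq\uf/\alpha$ and $z\triangleq e+B\theta$. Then $e$, $\uf$,
and $z$ start at zero and satisfy
\begin{equation}\label{dyn}
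\dot e=\An e+B\Lambda(\uf+\phi),\qquad
\dot u_{\mathrm f}=-\alpha\Lambda(\uf+\phi)+\ug,\qquad
\dot z=\An e+\alpha^{-1}B\ug .
\end{equation}
\end{lemma}

\begin{proof}
Substituting $u$ gives $\dot x=\An x+BK_2r+B\Lambda(\uf+\phi)$, and hence the
first equation. Differentiating \eqref{uf} gives the second, which is
\cite[Lemma 2]{ysy}. The third is a linear combination of the first two.
\end{proof}

\subsection{Preliminaries on the Energy Function}

By the \emph{parametric case} we mean $\delta=W_\delta\mT\sigma_\delta$ and
$\beta_3=\gamma_2=0$, as in \cite[Section III]{ysy}. Then
$\phi=-(\hat W-W)\mT\sigma$ with
$W\triangleq[W_\delta\mT,\,I-\Lambda^{-1}]\mT$. Set
\[
\V_0\triangleq\|W\Lambda^{1/2}\|_{\mathrm F}^2
+\beta_1\gamma^{-1}\|\Lambda\|_{\mathrm F}^2 .
\]
The next statement is contained in the proof of \cite[Theorem 2]{ysy}.

\begin{proposition}\label{pr:energy}
In the parametric case, the solution exists for all time,
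$\|(\hat W-W)\Lambda^{1/2}\|_{\mathrm F}^2\le\V_0$, and
\begin{equation}\label{theta}
\|\theta\|_\infty\le\frac1\alpha\sqrt{\frac{\V_0}{\beta_2}},\qquad
\|\theta\|_2^2\le\frac{\V_0}{2\beta_2\lmin(\Lambda)\alpha^3}.
\end{equation}
\end{proposition}

\begin{proof}
The function
\begin{equation}\label{V}
\V=\beta_1\kappa(e\mT Pe)+\beta_2|\uf|^2
+\|(\hat W-W)\Lambda^{1/2}\|_{\mathrm F}^2
+\beta_1\gamma^{-1}\|\hat\Lambda-\Lambda\|_{\mathrm F}^2
\end{equation}
starts at $\V_0$. The derivatives of its four terms are
\begin{gather*}
-\beta_1\kappa'e\mT Re+2\beta_1q\mT\Lambda(\uf+\phi),\qquad
-2\alpha\beta_2\uf\mT\Lambda(\uf+\phi)-2\beta_1q\mT\hat\Lambda\uf,\\
-2(\beta_1q-\beta_2\alpha\uf)\mT\Lambda\phi,\qquad
2\beta_1q\mT(\hat\Lambda-\Lambda)\uf .
\end{gather*}
Thus $\dot\V=-\beta_1\kappa'e\mT Re-2\alpha\beta_2\uf\mT\Lambda\uf$, and the
claims follow by integration.
\end{proof}

\section{Limits of Symbiotic Control with Parametric Uncertainty}\label{sec:par}

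We first give a condition under which the peak error is $O(1/\alpha)$. We then
show that this condition is sharp, and finally modify the architecture so that
it is no longer needed.

\subsection{A Sufficient Condition}

\begin{theorem}\label{th:upper}
There exist $c_1,C_1>0$, depending only on $(\An,B,R)$, such that in the
parametric case
\begin{equation}\label{cond}
\frac{\beta_1\bar\kappa^2\gamma\V_0}{\beta_2^2\lmin(\Lambda)\alpha^3}\le c_1
\qquad\text{implies}\qquad
\|e\|_\infty\le\frac{C_1}{\alpha}\sqrt{\frac{\V_0}{\beta_2}} .
\end{equation}
\end{theorem}

\begin{proof}
With $K\triangleq-\beta_1\kappa'\hat\Lambda\mT/(\alpha\beta_2)$,
Lemma~\ref{le:z} gives $\dot z=(\An+BKB\mT P)(z-B\theta)$. Let
$k_1\triangleq\lmin(R)/(4|PB|^2)$, and consider the maximal interval from $t=0$
on which $|K|\le k_1$. On this interval,
\[
\ddt z\mT Pz\le-\tfrac12\lmin(R)|z|^2+C|z||\theta|,\qquad\text{so}\qquad
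|z(t)|\le C\int_0^t\mathrm e^{-c(t-s)}|\theta(s)|\,\dd s .
\]
Hence $\|e\|_j\le C_1\|\theta\|_j$ there for $j\in\{2,\infty\}$, where $C_1$
depends only on $(\An,B,R)$. By \eqref{L}, the Cauchy--Schwarz inequality, and
\eqref{theta},
\[
|K(t)|\le\frac{\beta_1\bar\kappa^2\gamma|PB|}{\beta_2}\int_0^t|e||\theta|\,\dd s
\le\tfrac12c_1C_1|PB| .
\]
For $c_1\triangleq k_1/(C_1|PB|)$ this is $k_1/2$, so the interval is
$[0,\infty)$. The bound on $e$ now follows from \eqref{theta}.
\end{proof}

\subsection{Sharpness of the Condition}

Let $m=1$ in this subsection, and define
\[
p\triangleq B\mT PB,\quad F\triangleq p^{-1}B\mT P,\quad
b\triangleq\beta_1\rho p,\quad
g\triangleq\frac{\beta_1\rho^2p^2\gamma}{\beta_2\alpha^3},\quad
k\triangleq-\frac{b\hat\Lambda}{\alpha\beta_2}.
\]
Write $v\triangleq Fe$ and $\zeta\triangleq Fz$. Since $FB=1$, we have
$\zeta=v+\theta$. While $e$ is small enough that $\kappa'=\rho$,
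\begin{equation}\label{si}
\ug=\alpha kv,\qquad\dot z=\An e+Bkv,\qquad\dot k=-g\alpha^2v\uf,\qquad
\dot{\hat W}=\sigma(bv-\beta_2\alpha\uf).
\end{equation}
These equations reveal the mechanism. During a fast transient, $z$ hardly moves,
so $v\approx-\uf/\alpha$ and $k$ increases. The estimate of the positive number
$\Lambda$ is thus driven negative, and $k$ acts as positive feedback on $z$.

Let $a_1$ and $a_2$ be the maxima of $|F\An z|$ and $|(I-BF)\An z|$ over the
compact set $\{z:Fz=1,\ |(I-BF)z|\le1\}$, which contains $B$. If $n=1$, then
$a_1=|\An|$ and $a_2=0$. Set
\[
\vartheta\triangleq\frac{4}{3(2+\beta_2)}<1,\qquad
\Gamma_+\triangleq
\begin{cases}|\An|,&n=1,\\(a_1+a_2)/\vartheta,&n\ge2.\end{cases}
\]
The following lemma is the main construction.

\begin{lemma}\label{le:escape}
Fix $M,S>0$ and $k_0>\Gamma_+$, with $\vartheta k_0\ne|\An|$ if $n=1$. Let
$\mu\triangleq(k_0-a_1-a_2)/4$ and $w\triangleq k_0+2b/\mu$. Consider the
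parametric case with
\[
\Lambda=1,\quad r\equiv0,\quad x_0=0,\quad\delta(x)=d+wFx,\quad
\sigma_\delta(x)=[1,\,SFx]\mT .
\]
There exist $c,\alpha_0>0$ such that $\|e\|_\infty\ge c$ whenever
$\alpha\ge\alpha_0$, $0<d\le M$, and $gd^2=2\beta_2k_0$.
\end{lemma}

\begin{proof}
All estimates are uniform in $(d,\gamma)$, and $o(1)$ refers to
$\alpha\to\infty$. Here $x=e$ and $\sigma=[1,(Le)\mT]\mT$, where $L$ has the rows
$SF$ and $-K_1$. By \eqref{si}, we can write $\phi=\ell_0+\ell e$ with
\begin{equation}\label{ell}
\dot\ell_0=\beta_2\alpha\uf-bv,\qquad\dot\ell=\dot\ell_0\,e\mT L\mT L,\qquad
\ell_0(0)=d,\qquad\ell(0)=wF .
\end{equation}
In particular, $\dot\phi=|\sigma|^2\dot\ell_0+\ell\dot e$. Define
\[
\psi\triangleq kv-\phi,\qquad\Omega\triangleq\beta_2|\sigma|^2+g\alpha v^2,\qquad
f\triangleq(kF-\ell)\dot e+b|\sigma|^2v .
\]
Then \eqref{dyn} and \eqref{si} give
\begin{equation}\label{fast}
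\dot u_{\mathrm f}=\alpha(\psi-\uf),\qquad\dot\psi=-\alpha\Omega\uf+f,\qquad
\dot e=\dot z-B(\psi-\uf).
\end{equation}

\emph{Step 1: The initial layer raises $k$ to $k_0$.} Let $\tau=\alpha t$,
$\hat u=\uf/d$, $\hat\psi=\psi/d$, and $\hat z=\alpha^2z/d$, so that
$e=d(\alpha^{-2}\hat z-\alpha^{-1}B\hat u)$. While
$(\hat u,\hat\psi,k,\hat z,\ell)$ stays in a fixed bounded set, we have
$e=O(d/\alpha)$. For large $\alpha$ this gives $\kappa'=\rho$ and
$\Omega=\beta_2+O(\alpha^{-1})$. With primes denoting $\dd/\dd\tau$,
\begin{equation}\label{layer}
\begin{aligned}
\hat u'&=\hat\psi-\hat u, &
\hat\psi'&=-\beta_2\hat u+O(\alpha^{-1})(|\hat u|+|\hat\psi|)+O(\alpha^{-3}),\\
k'&=2\beta_2k_0\hat u^2+O(\alpha^{-1}),\quad &
\hat z'&=-(\An B+kB)\hat u+O(\alpha^{-1}),\qquad\ell'=O(\alpha^{-1}).
\end{aligned}
\end{equation}
The initial value is $(0,-1,0,0,wF)$. Let
$(u_\circ,\psi_\circ,k_\circ,z_\circ,wF)$ solve \eqref{layer} without the
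$O$-terms. The pair $(u_\circ,\psi_\circ)$ solves a Hurwitz linear system, so
this solution is bounded and converges.

Put $\tau_1\triangleq\ln^2\alpha$. Suppose that $\tau\le\tau_1$ and that the two
solutions have stayed within distance one. Variation of constants in the first
line of \eqref{layer} gives
\[
|\hat u|+|\hat\psi|\le C(\mathrm e^{-c\tau}+\alpha^{-3}),\qquad
|\hat u-u_\circ|+|\hat\psi-\psi_\circ|\le C/\alpha .
\]
Integrating the second line shows that the other components differ by
$O(\tau_1^2/\alpha)$. For large $\alpha$, these estimates therefore hold on all
of $[0,\tau_1]$.

We now compute the limit, with all integrals taken over $[0,\infty)$. From
$\psi_\circ'=-\beta_2u_\circ$ and
$(\beta_2u_\circ^2+\psi_\circ^2)'=-2\beta_2u_\circ^2$, we get
$\int u_\circ=-1/\beta_2$ and $k_\circ(\infty)=k_0$. Integrating the identities
\[
(\psi_\circ^3)'=-3\beta_2u_\circ\psi_\circ^2,\qquad
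(u_\circ^3)'=3u_\circ^2\psi_\circ-3u_\circ^3,\qquad
(u_\circ^2\psi_\circ)'=2u_\circ\psi_\circ^2-2u_\circ^2\psi_\circ-\beta_2u_\circ^3
\]
gives $\int u_\circ^2\psi_\circ=-\vartheta/(2\beta_2)$. Integration by parts then
gives
$-\int k_\circ u_\circ=-\beta_2^{-1}\int k_\circ'\psi_\circ=\vartheta k_0/\beta_2$.
Hence
\[
\beta_2z_\circ(\infty)=z_*\triangleq\An B+\vartheta k_0B .
\]
The assumptions on $k_0$ imply $|(I-BF)z_*|<|Fz_*|$. Let
$\xi\triangleq(I-BF)z$. At $t_1\triangleq\tau_1/\alpha$ and for large $\alpha$,
we conclude that $|\zeta|\ge cd/\alpha^2$ and
\begin{equation}\label{t1}
|\xi|<|\zeta|,\qquad|\uf|+|\psi|\le C|\zeta|/\alpha,\qquad\Omega\le C,\qquad
\ell=wF+o(1),\qquad k=k_0+o(1).
\end{equation}

\emph{Step 2: The error grows to a size independent of $\alpha$.} Define
$H\triangleq\Omega\uf^2+\frac12\psi^2+\frac12(\psi-\uf)^2$. Let $\eta\in(0,1]$,
and let $t_2$ be the right endpoint of the maximal interval from $t_1$ on which
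\begin{gather*}
\text{(a) }0<|\zeta|<\eta,\qquad\text{(b) }|\xi|<|\zeta|,\qquad
\text{(c) }H<\zeta^2/\alpha,\\
\text{(d) }|\ell-wF|<\eta,\qquad\text{(e) }k_0-2\mu<k<w+1 .
\end{gather*}
The constants below do not depend on $\eta$. We take $\eta$ small first and
$\alpha$ large afterwards. By \eqref{t1}, all five conditions hold at $t_1$.

On $[t_1,t_2)$, conditions (b) and (c) give $|z|\le C|\zeta|$ and
$|\uf|+|\psi|=o(1)|\zeta|$. Hence $|e-z|=o(1)|\zeta|$, $v=(1+o(1))\zeta$, and
$\kappa'=\rho$. Since $k-a_1>a_2+2\mu$, equations \eqref{si} and \eqref{fast}
yield
\begin{equation}\label{growth}
\frac{\dot\zeta}{\zeta},\ \frac{\dot v}{v}\in[a_2+\mu,\,C],\qquad
|\dot\xi|\le(a_2+o(1))|\zeta|,\qquad|\dot e|+|f|\le C|\zeta|,\qquad
|\dot\Omega|\le C\Omega .
\end{equation}
Thus $|\zeta|$ grows exponentially, $t_2$ is finite, and
$\int_{t_1}^{t_2}\zeta^2\,\dd t\le\eta^2/(2\mu)$. We check that (b)--(e) still
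hold at $t_2$.

For (b), the difference $|\zeta|-|\xi|$ increases by \eqref{growth}.

For (c), we use \eqref{fast}, \eqref{growth}, $\Omega\ge\beta_2$, and Young's
inequality to get
\[
\dot H=-\alpha\Omega\uf^2-\alpha(\psi-\uf)^2+\dot\Omega\uf^2+(2\psi-\uf)f
\le-c\alpha H+C\zeta^2/\alpha .
\]
Since $|\zeta|$ increases, this and \eqref{t1} give $H\le C\zeta^2/\alpha^2$.

For (d), note that $|\ell_0|=|kv-\psi-\ell e|\le C|\zeta|$. Integrating the
equation for $\ell$ in \eqref{ell} by parts gives
$|\ell(t)-\ell(t_1)|\le C\eta^2$. Hence $|\ell-wF|\le C\eta^2+o(1)\le\eta/2$.

For (e), define $\bar k\triangleq k-g\alpha v\psi/\Omega$. Because
$g\alpha v^2\le\Omega$, we have $|\bar k-k|\le|\psi/v|=o(1)$. In the derivative
of $\bar k$, the two terms $\pm g\alpha^2v\uf$ cancel, and
\[
\dot{\bar k}=-\frac{g\alpha v^2}{\Omega}
\Bigl[\frac fv+\frac\psi v\Bigl(\frac{\dot v}v-\frac{\dot\Omega}\Omega\Bigr)\Bigr]
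=\frac{g\alpha v^2}{\Omega}
\Bigl[(w-\bar k)\frac{\dot v}v-b+O(\eta)+o(1)\Bigr].
\]
The last bracket is negative at $\bar k=w$. It is positive at $\bar k=k_0-\mu$,
because $(w-k_0)\mu=2b$. Since $\bar k(t_1)=k_0+o(1)$, the value of $\bar k$
remains in $[k_0-\mu,w]$, which gives (e).

It follows that $|\zeta(t_2)|=\eta$, and so $|e(t_2)|\ge\eta/(2|F|)$.
\end{proof}

Fix $M>0$. Let $\mathcal E(\alpha,\gamma)$ be the supremum of $\|e\|_\infty$ in
the parametric case over all $x_0$ and $r$, all bases $\sigma_\delta$ whose
first entry is $1$, and all uncertainties with $\Lambda\in[\frac12,2]$ and
$|W|\le M$. The decisive quantity is
\[
\Gamma\triangleq\frac{gM^2}{2\beta_2}
=\frac{\beta_1\rho^2(B\mT PB)^2}{2\beta_2^2}\cdot\frac{\gamma M^2}{\alpha^3}.
\]
Let $\Gamma_-\triangleq|\An|$ if $n=1$, and
$\Gamma_-\triangleq c_1\rho^2p^2/(2\bar\kappa^2)$ if $n\ge2$.

\begin{theorem}\label{th:threshold}
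Let $m=1$, and fix $M,\Gamma_0>0$. There exist $c,C,\alpha_0>0$ such that the
following hold for all $\alpha\ge\alpha_0$ and $\gamma\ge1$.
\begin{enumerate}
\item[i)] If $\Gamma\le\Gamma_0<\Gamma_-$, then
$\mathcal E(\alpha,\gamma)\le C/\alpha$.
\item[ii)] If $\Gamma\ge\Gamma_0>\Gamma_+$, then $\mathcal E(\alpha,\gamma)\ge c$.
\end{enumerate}
In particular, for $n=1$ the transition occurs exactly at $\Gamma=|\An|$.
\end{theorem}

\begin{proof}
For ii), pick $k_0\in(\Gamma_+,\Gamma_0)$ as in Lemma~\ref{le:escape} and let
$d=M\sqrt{k_0/\Gamma}$, so that $gd^2=2\beta_2k_0$. The weight in that lemma is
$W=[d,\,w/S,\,0]\mT$. Fix $S$ so large that $w^2/S^2\le M^2(1-k_0/\Gamma_0)$.
Then $|W|\le M$, and the lemma gives the claim.

For i), we have $\V_0\le C$, $g\le C$, and
\begin{equation}\label{budget}
\frac{g\V_0}{2\beta_2\Lambda}\le\Gamma_0+O(\alpha^{-3}).
\end{equation}
If $n\ge2$, the condition in \eqref{cond} therefore holds for large $\alpha$,
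and Theorem~\ref{th:upper} applies.

Now let $n=1$. Put $a\triangleq|\An|$, $\omega\triangleq a-k$, and
$G\triangleq g\alpha^3$, and fix $\Gamma_1\in(\Gamma_0,a)$. By \eqref{theta} and
\eqref{budget}, $G\|\theta\|_2^2\le\Gamma_1$ for large $\alpha$. Consider the
maximal interval from $t=0$ on which $\kappa'=\rho$ and
$\omega\ge(a-\Gamma_1)/2$. There, \eqref{si} gives $\dot\zeta=-\omega v$ and
$\dot\omega=Gv\theta$ with $v=\zeta-\theta$. Consequently,
\begin{equation}\label{two}
\ddt(\omega^2+G\zeta^2)=-2G\omega v^2,\qquad
\ddt(\omega^2-G\zeta^2)=2G\omega(\zeta^2-\theta^2).
\end{equation}
The first identity shows that $\omega\le a$. Moreover,
\[
\zeta(t)=\int_0^th_t(s)\theta(s)\,\dd s,\qquad
h_t(s)\triangleq\omega(s)\exp\Bigl(-\int_s^t\omega\Bigr)\le a\mathrm e^{-c(t-s)}.
\]
Thus $\|v\|_j\le C\|\theta\|_j$ for $j\in\{2,\infty\}$ on this interval. This
gives $|e|\le C/\alpha$ and $\int|\dot\omega|\le C$, so the total variation of
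$h_t$ is at most $C$.

The unity bias gives $\beta_2\alpha^2\theta=bv-\dot{\hat W}_1$, where the first
weight $\hat W_1$ is bounded by Proposition~\ref{pr:energy}. Substituting this
into the integral for $\zeta$ and integrating by parts gives
$|\zeta|\le C/\alpha^2$. Hence $G\zeta^2\le\epsilon$ for some $\epsilon=C/\alpha$.

Let $\Phi\triangleq\omega^2-G\zeta^2+\epsilon$, so that $\Phi\ge\omega^2$. The
second identity in \eqref{two} gives $\ddt\sqrt\Phi\ge-G\theta^2$, and therefore
$\omega^2+\epsilon\ge\Phi\ge(a-\Gamma_1)^2$. For large $\alpha$, neither
condition defining the interval can fail. Thus $|e|\le C/\alpha$ for all time.
\end{proof}

\begin{remark}\label{re:fixed}
The uncertainty in Lemma~\ref{le:escape} is harmless without learning. If
$\ua=\ug=0$, then \eqref{dyn} gives $\|\uf\|_\infty\le d+w|F|\|e\|_\infty$ and
$\|e\|_\infty\le C_1\|\uf\|_\infty/\alpha$ on every interval $[0,t]$. Hence
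$\|e\|_\infty\le2C_1d/\alpha$ for $\alpha\ge2C_1w|F|$. Above the threshold,
adding the learning signals therefore multiplies the peak error by at least
$c\alpha$. Note also that this uncertainty does not depend on $\alpha$ when
$\Gamma$ is held fixed.
\end{remark}

\subsection{A Modified Control Architecture}

The construction above relies on a negative estimate. Since $\Lambda$ is known
to be diagonal and positive, this can be prevented without further information.
For any $m$, replace $\ug$ in \eqref{ug} by
\begin{equation}\label{mod}
\ug=-\beta_1\beta_2^{-1}Dq,\qquad
D\triangleq\mathrm{diag}\bigl(\max\{\hat\Lambda_{11},0\},\dots,
\max\{\hat\Lambda_{mm},0\}\bigr),
\end{equation}
and keep only the diagonal entries of \eqref{L}.

\begin{theorem}\label{th:repair}
There exists $C_2>0$, depending only on $(\An,B,R)$, with the following
property. In the parametric case with \eqref{mod}, and for all $\alpha$ and
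$\gamma$, the trajectories are bounded, $(e,\uf)\to0$, and
\[
\|e\|_\infty\le\frac{C_2}{\alpha}\sqrt{\frac{\V_0}{\beta_2}} .
\]
\end{theorem}

\begin{proof}
Replace the last term of \eqref{V} by
$\beta_1\gamma^{-1}\sum_i(D_{ii}^2-2\lambda_i\hat\Lambda_{ii}+\lambda_i^2)$. This
term is $C^1$, nonnegative, and radially unbounded. It has the same initial
value as before, and its derivative is $2\beta_1q\mT(D-\Lambda)\uf$. Hence
$\dot\V$ is unchanged. This gives boundedness and \eqref{theta}, and Barbalat's
lemma gives $(e,\uf)\to0$.

For the peak bound, we use the inner product
$\langle z_1,z_2\rangle=z_1\mT Pz_2$ and its norm $|\cdot|_P$. Let
$b_1,\dots,b_m$ be the columns of $B$, normalized in this norm. By \eqref{dyn},
\eqref{theta}, and \eqref{mod},
\[
\dot z=\An e-\sum_i\nu_i(t)\langle b_i,e\rangle b_i,\qquad\nu_i(t)\ge0,\qquad
|e-z|_P\le\varrho\triangleq\frac{|P^{1/2}B|}{\alpha}\sqrt{\frac{\V_0}{\beta_2}} .
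\]
We need a bound that does not depend on the gains $\nu_i$. For
$\mathcal I\subseteq\{1,\dots,m\}$, let $\Pi_{\mathcal I}$ be the orthogonal
projection onto $\{b_i:i\in\mathcal I\}^\perp$. Since $B$ has full column rank,
$s_0\triangleq\min_{\mathcal I,\,i\notin\mathcal I}|\Pi_{\mathcal I}b_i|_P$ is
positive. Define
\[
\chi_0\triangleq0,\qquad
\chi_{j+1}\triangleq\chi_j+s_0^{-2}(1+\sqrt{\chi_j})^2,\qquad
\mathcal U(z)\triangleq\max_{\mathcal I}
\bigl(|\Pi_{\mathcal I}z|_P^2+\chi_{|\mathcal I|}\varrho^2\bigr).
\]

Let $\mathcal I$ attain the maximum, and write $j=|\mathcal I|$ and
$\bar z=\Pi_{\mathcal I}z$. Comparison with the empty set gives
$|z-\bar z|_P^2\le\chi_j\varrho^2$, so
$|e-\bar z|_P\le(1+\sqrt{\chi_j})\varrho$. For $i\notin\mathcal I$, comparison
with $\mathcal I\cup\{i\}$ gives
\[
\langle b_i,\bar z\rangle^2
=|\Pi_{\mathcal I}b_i|_P^2\bigl(|\bar z|_P^2-|\Pi_{\mathcal I\cup\{i\}}z|_P^2\bigr)
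\ge(1+\sqrt{\chi_j})^2\varrho^2\ge\langle b_i,e-\bar z\rangle^2 .
\]
Thus $\langle b_i,\bar z\rangle\langle b_i,e\rangle\ge0$. For $i\in\mathcal I$
this product is zero. It follows that
\[
\ddt|\Pi_{\mathcal I}z|_P^2=2\langle\bar z,\dot z\rangle
\le2\langle\bar z,\An e\rangle
\le-\bar z\mT R\bar z+C|\bar z|\varrho\le-c\,\mathcal U+C\varrho^2 .
\]
This holds for every maximizing set, so it also bounds the right derivative of
$\mathcal U(z(t))$. Since $\mathcal U(0)=\chi_m\varrho^2$, we obtain
$|z|_P^2\le\mathcal U\le C\varrho^2$, and hence $|e|\le C\varrho$.
\end{proof}

\section{Limits of Symbiotic Control with Nonparametric Uncertainty}
\label{sec:nonpar}

We return to the original architecture \eqref{uf}--\eqref{L}, with any $m$ and
any $\beta_3,\gamma_2\ge0$. No relation between $\delta$ and $\sigma_\delta$ is
assumed, so the parametric case is included. The uncertainty, the basis, $x_0$,
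and $r$ are now fixed.

Let $(\ea,\Wa)$ be the response under \emph{adaptive learning alone}, that is,
the solution of
\begin{equation}\label{alone}
\dot e=\An e+B\Lambda\phi,\qquad\dot{\hat W}=\beta_1\sigma q\mT-\beta_3\hat W,
\qquad e(0)=0,\qquad\hat W(0)=0 .
\end{equation}
This response involves neither $\alpha$ nor $\gamma$. When $\kappa$ is the
identity, \eqref{alone} is the standard adaptive system of
\cite[Propositions 2 and 3]{ysy}. Write $\ya\triangleq B\mT P\ea$.

\begin{assumption}\label{as}
On an interval $\mathcal T$ of the form $[0,T]$ or $[0,\infty)$, the solution of
\eqref{alone} exists, $r$ is Lipschitz, and $\ya$ and $\dot y_{\mathrm a}$ have
no common zero. If $\mathcal T=[0,\infty)$, then in addition:
\begin{enumerate}
\item[i)] $\gamma_2>0$, $r$ is constant, and $\delta$ and $\sigma_\delta$ are
$C^1$;
\item[ii)] $(\ea,\Wa)$ converges, $\lim_{t\to\infty}\ya\ne0$, and the Jacobian of
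\eqref{alone} along this solution tends to a Hurwitz matrix.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{th:off}
Under Assumption~\ref{as}, there exist $c,C>0$ such that, whenever
$\varepsilon\triangleq\alpha\gamma^{-1/4}\le c$, the symbiotic closed-loop
solution exists on $\mathcal T$ and satisfies
\[
|\uf(t)|\le C\varepsilon,\qquad
|e(t)-\ea(t)|+|\hat W(t)-\Wa(t)|\le C\varepsilon^2,\qquad t\in\mathcal T .
\]
\end{theorem}

\begin{proof}
Define $X$ by $\dot X=-X+\alpha\uf$ and $X(0)=0$, and let
\[
\Delta\triangleq|e-\ea|+|\hat W-\Wa|,\qquad
Q\triangleq\beta_2|\uf|^2+\beta_1\gamma^{-1}\|\hat\Lambda\|_{\mathrm F}^2 .
\]
Fix a small $\eta\in(0,1]$. Consider any $[0,T']\subseteq\mathcal T$ on which the
solution exists and $\Delta,|\uf|,|X|\le\eta$, and put
$N\triangleq\max_{[0,T']}\sqrt Q$. On this interval, $q$, $\sigma$, and $\pi$ are
bounded and Lipschitz in time, and
$|y-\ya|+|\dot y-\dot y_{\mathrm a}|\le C\eta$. The constants here do not depend
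on $\eta$ or $T'$.

\emph{Step 1: The fixed-gain signal averages out.} By Assumption~\ref{as} and
compactness, $\mathcal T$ is covered by finitely many intervals on each of which
either $|\ya|\ge2c$, or $\iota\mT\dot y_{\mathrm a}\ge2c$ for a fixed unit vector
$\iota$. For small $\eta$, the same holds for $y$ with $c$ in place of $2c$. Let
$h\triangleq\gamma^{-1/4}\le1$, and let $\mathcal J\subseteq[0,T']$ be any
interval of length at most one. We use $|q|\ge c|y|$ and take $\iota\mT y$ as the
integration variable on intervals of the second kind. This gives
\begin{equation}\label{cross}
\int_{\mathcal J}\frac{\dd t}{|q|^2+h^2}\le\frac Ch .
\end{equation}
With $\varphi\triangleq q/(|q|^2+h^2)$, equation \eqref{L} yields the identity
\[
\uf=\frac{h^2}{|q|^2+h^2}\,\uf
+\gamma^{-1}\bigl(\dot{\hat\Lambda}+\gamma_2\hat\Lambda\bigr)\mT\varphi .
\]
We have $|\uf|\le CN$, $|\hat\Lambda|\le CN\gamma^{1/2}$, $|\varphi|\le1/h$, and
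$|\dot\varphi|\le C/(|q|^2+h^2)$. Integrating the term with $\dot{\hat\Lambda}$
by parts and using \eqref{cross}, we obtain
\[
\Bigl|\int_{\mathcal J}\uf\,\dd t\Bigr|\le CN\bigl(h+\gamma^{-1/2}/h\bigr)
\le CN\gamma^{-1/4}.
\]
Since
$X(t)=\alpha\int_0^\infty\mathrm e^{-s}\bigl(\int_{\max\{t-s,0\}}^t\uf\bigr)\dd s$,
it follows that
\begin{equation}\label{X}
|X|\le CN\varepsilon .
\end{equation}

\emph{Step 2: The energy $Q$ stays small.} Let
$Y\triangleq\hat W+\beta_2\sigma X\mT$. By \eqref{W}, almost everywhere,
\begin{equation}\label{Y}
\dot Y=\beta_1\sigma q\mT-\beta_3\hat W+\beta_2(\dot\sigma-\sigma)X\mT .
\end{equation}
Hence $\phi=\phi_0+\beta_2|\sigma|^2X$, where
$\phi_0\triangleq\pi-Y\mT\sigma$ satisfies $|\phi_0|+|\dot\phi_0|\le C$. The
function
\[
Z\triangleq2\beta_2X\mT\Lambda\phi_0+\beta_2^2|\sigma|^2X\mT\Lambda X
\]
therefore satisfies $|Z|\le C|X|$ and
$\dot Z=2\alpha\beta_2\uf\mT\Lambda\phi+O(|X|)$. On the other hand,
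\[
\dot Q=-2\alpha\beta_2\uf\mT\Lambda(\uf+\phi)
-2\beta_1\gamma_2\gamma^{-1}\|\hat\Lambda\|_{\mathrm F}^2 .
\]
With $\nu\triangleq2\min\{\lmin(\Lambda),\gamma_2\}$, we get
$\ddt(Q+Z)\le-\nu(Q+Z)+C|X|$. Both $Q$ and $Z$ start at zero, and either
$\mathcal T$ is bounded or $\nu>0$. Thus $N^2\le C\max|X|\le CN\varepsilon$ by
\eqref{X}. We conclude that
\[
|\uf|\le CN\le C\varepsilon,\qquad|X|\le C\varepsilon^2 .
\]

\emph{Step 3: Comparison with adaptive learning alone.} The pair
$(e-\alpha^{-1}B\Lambda X,\,Y)$ starts at zero and differs from $(e,\hat W)$ by
$O(\varepsilon^2)$. By \eqref{dyn} and \eqref{Y}, it solves \eqref{alone} up to
an additive term of size $O(\varepsilon^2)$. Gr\"onwall's inequality gives
$\Delta\le C\varepsilon^2$ up to any fixed time.

If $\mathcal T=[0,\infty)$, let $J$ be the limiting Jacobian. The difference
$\Xi$ between this pair and $(\ea,\Wa)$ satisfies
$\dot\Xi=J(t)\Xi+O(\varepsilon^2)$, where $J(t)$ is a mean-value matrix. For
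small $\eta$ and after a fixed time, $J(t)$ is so close to $J$ that a quadratic
Lyapunov function for $J$ applies. Hence $\Delta\le C\varepsilon^2$ with $C$
independent of $T'$.

For small $\varepsilon$, these bounds give $\Delta,|\uf|,|X|\le\eta/2$, and
$\hat\Lambda$ is bounded because $Q$ is. By continuation, they hold on all of
$\mathcal T$.
\end{proof}

\begin{remark}
Theorem~\ref{th:off} needs no specially designed uncertainty. Since
$\dot y_{\mathrm a}(0)=B\mT PB\Lambda\pi(0)$, Assumption~\ref{as} holds on some
$[0,T]$ whenever $r$ is Lipschitz and the total uncertainty is nonzero at $t=0$.
For every such system, the peak error stays bounded away from zero as
$\gamma/\alpha^4\to\infty$. Neither this nor Theorem~\ref{th:threshold}
contradicts \cite[Theorem 1]{ysy}, in which $\gamma$ is held fixed.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

Both examples follow from the results above, without simulation. They use
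$A=-1$, $B=\Lambda=1$, $K_1=0$, $r\equiv0$, $x_0=0$, $R=2$, $\beta_1=\beta_2=1$,
and $\kappa(s)=s$. Thus $P=p=\rho=b=1$.

\subsection{Parametric Uncertainty Example}

For this system, the threshold in Theorem~\ref{th:threshold} is
$\gamma M^2=2\alpha^3$. Take $\delta(x)=2+10x$ and $\sigma_\delta=[1,x]\mT$, so
that $|W|^2=104$. If $\gamma=\alpha^3/100$, then
Theorem~\ref{th:threshold} gives $\|e\|_\infty=O(1/\alpha)$. If
$\gamma=\alpha^3$, then Lemma~\ref{le:escape} applies with $d=k_0=2$, $\mu=1/4$,
$w=10$, and $S=1$, and it gives $\liminf_{\alpha\to\infty}\|e\|_\infty>0$. With
the modification \eqref{mod}, the error is $O(1/\alpha)$ in both cases.

\subsection{Example with Leakage}

A large uncertainty can have the same effect as a large learning rate. Take
$\sigma_\delta=1$, a constant $\delta\equiv d>0$, $\beta_3=3$, and any
$\gamma_2>0$. For $d=1$, adaptive learning alone gives
\[
\ea(t)=\tfrac34-\bigl(\tfrac34+\tfrac t2\bigr)\mathrm e^{-2t},\qquad
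\dot e_{\mathrm a}(t)=(1+t)\mathrm e^{-2t}>0 .
\]
The Jacobian has the double eigenvalue $-2$, so Assumption~\ref{as} holds on
$[0,\infty)$. For general $d$, the signals $(e/d,\uf/d,\hat W/d,\hat\Lambda)$
solve the problem with unit disturbance and learning rate $\gamma d^2$. For any
fixed $\alpha$ and $\gamma$, Theorem~\ref{th:off} therefore gives
\[
\sup_{t\ge0}|e(t)-d\,\ea(t)|\le C\alpha^2/\sqrt\gamma
\qquad\text{whenever}\qquad d\ge C\alpha^2/\sqrt\gamma .
\]
As $d\to\infty$, the symbiotic controller thus leaves a permanent error of
$\frac34d+O(1)$. Fixed-gain control alone gives
$\dot e=-e+d\mathrm e^{-\alpha t}$, so its error is at most $d/\alpha$ and tends
to zero for every $d$.

\section{Conclusion}\label{sec:con}

We determined how far the high-gain guarantee of symbiotic control can be made
uniform in the learning rate of the control effectiveness. For single-input
systems with parametric uncertainty, the worst-case error jumps from
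$O(1/\alpha)$ to order one when $\gamma M^2$ is of order $\alpha^3$, and the
constant is exact for first-order systems with a unity bias
(Theorems~\ref{th:upper} and \ref{th:threshold}). Under Assumption~\ref{as},
learning rates far above $\alpha^4$ switch off the fixed-gain signal
(Theorem~\ref{th:off}). In the parametric case, a sign constraint removes both
effects (Theorem~\ref{th:repair}). The exact constant for $n\ge2$ and the order
of the threshold in the presence of leakage remain open.

\end{document}
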